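# Structure identification without restricted eigenvalue conditions for semiparametric quantile regression models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the nonparametric components of varying coefficient and additive quantile regression models with ultra-high dimensional covariates can be identified in polynomial time without any restricted eigenvalue, compatibility or irrepresentable condition. The covariance matrix may be unknown and singular, the parametric part may be dense and unidentifiable, and the errors need no moments. The usual design conditions are replaced by the nonparametric structure itself: additive components must be nonlinear, and varying coefficients must be linearly independent functions. Our procedure is an iterated group Lasso with matrix weights computed from the fitted function. For varying coefficient models, and for additive models with Gaussian covariates, it also attains the minimax estimation rate, however the remaining covariates are correlated. For additive models on the unit cube with a Gaussian copula, the results cover all relevant covariates, including the linear ones.

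Keywords: Additive models; collinearity; group Lasso; minimax rates; structure identification; varying coefficient models.

## 1 Introduction

We propose a reweighted group Lasso procedure for structure identification in varying coefficient and additive quantile regression models whose covariates may be severely collinear. With $n$ observations and $p$ covariates, we allow $\log p=o(n)$. Let $S$ be the set of covariates that have a varying coefficient or a nonlinear effect. We recover $S$ in polynomial time under two conditions on the covariance matrix: the covariates in $S$ are not collinear with one another, and no other single covariate is close to their linear span. The other covariates may satisfy any number of exact linear relations. In this situation selection of the parametric part can be impossible, and the ordinary group Lasso can miss every element of $S$. For varying coefficient models and Gaussian additive models we also obtain the minimax estimation rate, and this needs only the first of the two conditions. Neither $S$ nor the components are assumed to be random.

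Fast rates for the Lasso are usually derived from a restricted eigenvalue or compatibility condition; see [4] and, for quantile regression, [3]. Conditions of this type, or independence of the covariates, also underlie the results for additive models in [24], [25] and [12], for additive quantile models in [15] and [22], and for varying coefficient models in [17]. Without them, [25] and [12] obtain slow rates. They are verified for well-conditioned Gaussian copulas in [11], and the recent paper [10] treats dependent designs with uniform bounds on the joint density.

For linear models such conditions appear to be the price of fast computation. The squared prediction error of the Lasso can be of order $n^{-1/2}$ for every tuning parameter [7], and conditional lower bounds for polynomial-time methods are given in [28] and [5]. For an arbitrary Gaussian covariance, the algorithm of [16] is only a polynomial factor faster than exhaustive search. Semiparametric models contain linear ones, so one might expect them to be at least as hard. We show that this difficulty belongs to their parametric part.

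Structure identification has been studied in [27], [19] and [20]. Our starting point is Honda, Ing and Wu [13], who prove consistency of an adaptively weighted group Lasso and of an information criterion for the two quantile models considered here. They stress that the eigenvalue assumptions in this area should be realistic. Their weights, however, come from an initial estimator that must already estimate the individual components well, and their criterion requires eigenvalue bounds over all supermodels of bounded size. We need neither. In exchange we require stronger nonparametric signals than [13], and in general we do not select the parametric part.

Several of our ingredients have precedents. Our scores are a constrained form of the MUSIC criterion, which recovers the joint support of a full-rank system of sparse vectors ([9], [8]). Weighted averages of a gradient, refined iteratively, are used for dimension reduction in [14]. Distances from the span of the relevant covariates enter the analysis of the Lasso in [7]. The Lasso is augmented with features computed from a known covariance matrix in [16], and our determinant argument is familiar from [1].

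Two observations appear to be new. First, nonlinearity of additive components supplies the rank that MUSIC needs, from a single response. Second, a small family of bounded linear operators splits any good fit into approximations of the true components, even when the fit uses the wrong covariates. Weights built from these operators turn an estimation error $\delta$ into $(r_n\delta)^{1/2}$, where $r_n$ is the optimal rate.

Section 2 describes the procedure, Section 3 states the results, and Section 4 gives two examples. Section 5 lists the assumptions and proves the theorems. The supporting propositions are proved in the supplement.

We write $|a|$ and $|a|_1$ for the Euclidean and $\ell_1$ norms of a vector. The norm and inner product of $L_2(\mathrm P)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\Sigma=\mathrm E(XX^T)$. For a block of $m$ observations, $\mathrm P_m$ and $\|\cdot\|_m$ are the empirical mean and norm. Put
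$$p_n=p\vee n,\qquad \lambda_m=(m^{-1}\log p_n)^{1/2},\qquad r_m=m^{-2/5}+\lambda_m .$$
One known integer $M\ge2$, which may grow with $n$, bounds $|S|$ and all constants in the assumptions. The letters $C,C_1,\dots$ denote absolute constants, and $a\lesssim b$ means $a\le M^Cb$. We assume $n\ge100$ and $p\ge2$.

## 2 Structure identification and estimation

### 2.1 Varying coefficient models

We observe $n$ i.i.d. copies of $(Y,X,Z)$, with $X\in R^p$ and $Z\in[0,1]$, such that
$$Y=f_0+\epsilon,\qquad f_0=X^T\beta^0+\sum_{j\in S}X_jg_j^0(Z),\qquad \int_0^1g^0_j(z)dz=0, \tag{1}$$
and $\mathrm P(\epsilon\le0\mid X,Z)=\tau$. One covariate may be constant. The check function is $\rho_\tau(u)=u(\tau-I\{u\le0\})$.

The procedure runs in rounds. Each round uses two fresh blocks of $m$ observations and a vector $F$ of functions of the covariates, called features, from the previous round. In the first round $F=1$. Put $\Lambda=M^{c_0}$, where $c_0$ is a sufficiently large absolute constant.

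Let $L=\lceil m^{1/5}\rceil+1$, and let $\mathcal G$ be the space of linear splines with knots $l/L$, $0\le l\le L$. Write $[g]_k=X_kg(Z)$ and $\|g\|_*=\|g\|_\infty$. For $\gamma=(\mu,\beta,g_1,\dots,g_p)$ with $g_k\in\mathcal G$, define
$$f_\gamma=\mu+X^T\beta+\sum_{k=1}^p[g_k]_k,\qquad \Gamma=\Big\{\gamma:|\mu|+|\beta|_1+\sum_{k=1}^p\|g_k\|_*\le M\Big\}. \tag{2}$$
In this subsection $\mu$ is fixed at $0$.

**Step 1 (fit).** On the first block, measure the part of a function $u$ that the features do not explain by
$$D_m(u;\nu)=\min_c\big(\|u-c^TF\|_m^2+\nu^2|c|^2\big)^{1/2}. \tag{3}$$
Let $\widehat\gamma$ minimize over $\Gamma$
$$\mathrm P_m\rho_\tau(Y-f_\gamma)+\Lambda J_m(\gamma),\qquad J_m(\gamma)=\sum_{k=1}^p\big\{\lambda_mD_m(\beta_kX_k;\lambda_m)+r_mD_m([g_k]_k;r_m)\big\}. \tag{4}$$
The square of (3) is a quadratic form in $u$, so (4) is a group Lasso with one weight matrix for each group.

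**Step 2 (scores).** The remaining steps use the second block. Define the fitted slopes $s_k=\widehat\beta_k+\widehat g_k$. Let $\Psi$ be the set of functions $\varphi$ on $[0,1]$ with $\int\varphi=0$ and $\int\varphi^2\le\Lambda^2$, and let $\widehat\theta(\varphi)$ be the vector with entries $\int\varphi s_k$. The score of the $k$-th covariate is
$$w_k=\inf_{\varphi\in\Psi}\|X_k-X^T\widehat\theta(\varphi)\|_m. \tag{5}$$

**Step 3 (anchors).** Start from $K=\emptyset$ and scan the covariates in increasing order of score. Add $k$ to $K$ if
$$\min_{c\in R^K}\big\{64M^2\|X_k-c^TX_K\|_m^2+|c|^2\big\}>1. \tag{6}$$
Stop when $|K|=20M^2$ or no covariate is left.

**Step 4 (features).** Let $\widehat\Sigma_{kl}$ be $\mathrm P_m(X_kX_l)$ truncated to $[-1,1]$. The new feature vector consists of $1$, the $X_l$ with $l\in K$, and
$$F_{ll'}=X_l\sum_{k=1}^p\widehat\Sigma_{l'k}\,s_k(Z),\qquad l,l'\in K. \tag{7}$$

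We run $R=\lceil\log_2\log n\rceil+1$ rounds, with block size $m_i=\lfloor2^{i-R-2}n\rfloor$ in round $i$. This uses at most $n$ observations. The estimator $\widehat f$ is the fit of the last round. With the scores of that round and a threshold $t>0$, we estimate $S$ by
$$\widehat S_t=\{k:w_k\le t\}.$$

### 2.2 Additive models

Now there is no index variable, the covariates have mean zero and variance one, and
$$Y=f_0+\epsilon,\qquad f_0=\mu^0+X^T\beta^0+\sum_{j\in S}g_j^0(X_j),\qquad g_j^0(0)=0, \tag{8}$$
with $\mathrm P(\epsilon\le0\mid X)=\tau$. Covariates on $[0,1]$ are treated in Corollary 1. Three of the steps change.

In Step 1, $\mu$ is free, $[g]_k=g(X_k)$ and $\|g\|_*=\|g'\|_\infty$. The space $\mathcal G$ consists of the linear splines with knots $l/(L-|l|)$, $|l|<L$, that vanish at $0$ and are constant beyond the extreme knots.

In Step 2, the slopes are $s_k=\widehat\beta_k+\widehat g_k'$. The set $\Psi$ consists of all $\varphi=\sum_l\varphi_l(X_l)$ with Lipschitz $\varphi_l$ and $\sum_l\|\varphi_l'\|_\infty\le\Lambda$. The $k$-th entry of $\widehat\theta(\varphi)$ is the empirical covariance of $\varphi$ and $s_k(X_k)$.

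In Step 4, put $h_k(x)=\widehat\beta_kx+\widehat g_k(x)$, and let $u_k$ be the bounded solution of Stein's equation
$$xu_k(x)-u_k'(x)=h_k(x)-\int h_k\,d\Phi, \tag{9}$$
where $\Phi$ is the standard normal distribution function. Thus $u_k(x)\Phi'(x)$ is the $d\Phi$-integral of the right-hand side over $(x,\infty)$. We replace (7) by
$$F_{ll'}=\sum_{k=1}^p\widehat\Sigma_{l'k}\big\{X_lu_k(X_k)-\widehat\Sigma_{lk}u_k'(X_k)\big\}. \tag{10}$$

In both models (4) and (5) are second-order cone programs. In (5) we may take $\varphi\in\mathcal G$ for model (1), and only the values of $\varphi_l$ at the observations matter for model (8). Thus the procedure solves $(p+1)R$ convex programs whose size is a fixed polynomial in $n$, $p$ and $M$. Optimization errors of order $1/n$ do not affect the proofs.

## 3 Consistency results

The assumptions are stated in Section 5. In words, $|S|\le M$, the components have two bounded derivatives, $|\beta^0|_1\le M$, and the conditional error density is bounded and is bounded below near zero. In model (1) the functions $g_j^0$ are linearly independent, and the covariates are bounded, with second moments that are comparable across values of $Z$. In model (8) each $g_j^0$ is nonlinear, and $X$ is an arbitrary linear image of a regular random vector. The only condition on the eigenvalues of $\Sigma$ is $\lambda_{\min}(\Sigma_{SS})\ge1/M$.

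Let $H_S$ be the span of $\{X_j:j\in S\}$ in $L_2(\mathrm P)$, and put
$$\kappa_k=\min_{v\in H_S}\|X_k-v\|,\qquad \kappa=\min_{k\notin S}\kappa_k,\qquad \Delta=\sum_{k=1}^p|\beta_k^0|\kappa_k, \tag{11}$$
with $\kappa=1$ if $|S|=p$. Then $\Delta\le M$, and $\Delta=0$ if every relevant covariate belongs to $S$. Define
$$\delta_n^2=\begin{cases}r_n^2+\Delta\lambda_n&\text{in model (1), and in model (8) with Gaussian }X,\\ r_n&\text{in model (8) otherwise.}\end{cases} \tag{12}$$

### 3.1 Convergence rate

**Theorem 1** *Under Assumptions A1–A5 in Section 5,*
$$\mathrm E\|\widehat f-f_0\|^2\le M^C\delta_n^2 .$$

Nothing is assumed about $\kappa$ here. In the first case of (12), with $M$ fixed and $\Delta=0$, the risk is $O(n^{-4/5}+n^{-1}\log p)$. This is the rate usually proved under a compatibility condition. There is no conflict with [28] or [5], because linear components outside $S$ are still charged the slow rate $\Delta\lambda_n$.

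### 3.2 Consistency of structure identification

**Theorem 2** *Under Assumptions A1–A5, for every $0<t\le\kappa/2$,*
$$\mathrm P(\widehat S_t\ne S)\le M^C\delta_n^2/t^2 .$$

With $t=\kappa/2$, the error probability is at most $\alpha$ once $n\ge\{M/(\kappa\alpha)\}^C\log p$. Suppose next that the constants in the assumptions are fixed, $\kappa$ is bounded below, and $\log p=o(n)$. Then the choices $M=2\vee\lceil\log(1/r_n)\rceil$ and $t=r_n^{1/4}$ give $\mathrm P(\widehat S_t=S)\to1$ without knowledge of these constants.

The condition $\kappa>0$ cannot be dropped. In model (1), a nonzero $X_k\in H_S$ can be exchanged for some element of $S$, and the new coefficient functions are again linearly independent. The next theorem gives quantitative lower bounds.

**Theorem 3** *There are positive $M_0$, $n_0$ and $c$, depending only on $\tau$, with the following property. Let $M\ge M_0$, $n_0\le n\le p\le e^n$ and $0\le\Delta_0\le1$. Consider the distributions satisfying A1–A5, either in model (1) or in model (8) with Gaussian $X$.*

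*(a) Every estimator $\widetilde f$ has $\mathrm E\|\widetilde f-f_0\|^2\ge c(r_n^2+\Delta_0\lambda_n)$ for one of these distributions with $\Delta\le\Delta_0$.*

*(b) Every estimator of $S$ errs with probability at least $1/2$ for one of them with $\Delta=0$ and $\kappa\ge c\lambda_n$.*

For fixed $M$, the first rate in (12) is therefore minimax, with no extra logarithmic factor. If also $\log p\ge n^{1/5}$ and $\Delta\le\lambda_n$, Theorems 2 and 3 show that $\lambda_n$ is the critical order of $\kappa$. We have not determined that order in the other regimes, and we have not proved the fast rate for non-Gaussian additive models. The powers of $M$ have not been optimized.

On the unit cube, a component that is linear in a covariate is nonlinear in its normal score. This gives simultaneous variable selection and structure identification for the additive model of [13].

**Corollary 1** *Let $U_k=\Phi(X_k)$, where $X\sim N(0,\Sigma)$ and $\Sigma$ is an unknown correlation matrix. Suppose that $Y=\mu^0+\sum_{j\in S}G_j(U_j)+\epsilon$, that A1 and A5 hold, and that the $G_j$ are twice continuously differentiable with*
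$$\int_0^1G_j=0,\qquad\int_0^1G_j^2\ge M^{-2},\qquad|\mu^0|+\sum_{j\in S}(\|G_j'\|_\infty+\|G_j''\|_\infty)\le M .$$
*The $G_j$ may be linear. Apply the procedure to the covariates $\Phi^{-1}(U_k)$, with $M^{C_1}$ in place of $M$. Then $\mathrm E\|\widehat f-f_0\|^2\le M^Cr_n^2$.*

*Run the procedure again with only the covariates in $\widehat S_t$. Call $j$ linear if its fitted component is within $L_2$ distance $t$ of an affine function of $U_j$. Suppose that $0<t\le\kappa/2$ and that every nonlinear $G_j$ is at distance at least $2t$ from the affine functions. Then all $p$ covariates are correctly classified as irrelevant, linear or nonlinear with probability at least $1-M^Cr_n^2/t^2$.*

## 4 Examples

We give two analytical examples in model (1). In both, $Z$ is uniform and $W_1,W_2,\dots$ are independent random signs, independent of $Z$.

**Example 1.** Here the usual adaptive weights fail although Theorem 2 applies. Let
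$$10X_1=3W_1+4W_2,\quad10X_2=4W_1+3W_2,\quad10X_{3,4}=4W_1\pm3W_3,\quad10X_{5,6}=4W_2\pm3W_4 .$$
Take $f_0=W_1G_1(Z)+W_2G_2(Z)$, where $G_1$ and $G_2$ are smooth, have mean zero and unit norm, and satisfy $\int G_1G_2=-1/2$. Then (1) and A1–A4 hold with $S=\{1,2\}$ and $\kappa=0.3$, and no other pair of covariates represents $f_0$. For $j=1,2$ we have $X_j=\sum_{k=3}^6\alpha_{jk}X_k$, with coefficient vectors $(3,3,4,4)/8$ and $(4,4,3,3)/8$.

Consider an unweighted group Lasso that penalizes the constant and non-constant parts separately, and suppose that its fit converges to $f_0$ in probability. Its non-constant parts minimize the sum of their $L_2$ norms among all representations of that fit. Write the non-constant part of the fit as $\sum_{k=3}^6X_kh_k(Z)$, and put $e_k=h_k/\|h_k\|$. Then $e_3,e_4\to G_1$ and $e_5,e_6\to G_2$. A representation that assigns $q_1,q_2$ to $X_1,X_2$ has penalty at least
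$$\sum_{k=3}^6\|h_k\|+\sum_{j=1}^2\|q_j\|\Big(1-\Big\|\sum_{k=3}^6\alpha_{jk}e_k\Big\|\Big).$$
For both $j$, the square of the last norm tends to $9/16+1-3/4=13/16$. Hence $q_1=q_2=0$ with probability tending to one. Reciprocal weights, as in (16) of [13], then exclude both true varying coefficients.

**Example 2.** Add the covariates $X_{7,8}=(W_5\pm W_6)/2$ and $X_{9,10}=(W_5\pm W_7)/2$. Each pair is orthogonal, and every other covariate is at a positive distance from its span. Yet the constant coefficients $(1,1,0,0)$ and $(0,0,1,1)$ give the same distribution. So the analogue of Theorem 2 for the parametric part is false, while Theorem 2 still recovers $S$.

## 5 Proofs of the main theorems

We begin with the assumptions. Inequalities between matrices refer to the semidefinite order.

**Assumption A1:** $|S|\le M$ and $\Sigma_{SS}\ge M^{-1}I$.

**Assumption A2:** In model (1), $(\int g_j^0g_l^0)_{j,l\in S}\ge M^{-1}I$. In model (8), $\|g_j^0(X_j)-a-bX_j\|\ge1/M$ for all $a,b\in R$ and $j\in S$.

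**Assumption A3:** The $g_j^0$ are twice continuously differentiable and, with $\mu^0=0$ in model (1),
$$|\mu^0|+|\beta^0|_1+\sum_{j\in S}\big(\|g_j^0\|_*+\|(g_j^0)''\|_\infty\big)\le M.$$

**Assumption A4:** In model (1), $|X_k|\le1$ for all $k$, and $Z$ has a density $\pi$ with
$$M^{-1}\Sigma\le\pi(z)\,\mathrm E(XX^T\mid Z=z)\le M\Sigma,\qquad z\in[0,1].$$
In model (8), $X_k=a_k^TW$ for arbitrary unit vectors $a_k$. The vector $W$, of any dimension, has mean zero, identity covariance and density $e^{-V}$, where $V\in C^2$ and $-MI\le\nabla^2V\le MI$. It satisfies the logarithmic Sobolev inequality $\mathrm{Ent}(u^2)\le2M\,\mathrm E|\nabla u|^2$ for locally Lipschitz $u\in L_2$. If $X$ is Gaussian, $W$ is standard normal.

The first part of A4 holds for every distribution of $X$ on $[-1,1]^p$ when $Z$ is uniform and independent of $X$. The second holds for every Gaussian $X$ with standardized coordinates, and more generally when $M^{-1}I\le\nabla^2V\le MI$. It implies the Poincaré inequality $\mathrm{Var}(u)\le M\,\mathrm E|\nabla u|^2$, and that $y^TW$ is sub-Gaussian with variance proxy $M|y|^2$; see Chapter 5 of [2].

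**Assumption A5:** The conditional $\tau$-th quantile of $\epsilon$ is zero. Its conditional density is at most $M$ everywhere and at least $1/M$ on $[-1/M,1/M]$.

We measure the size of a function of the covariates by
$$N(u)=\|u\|_\infty\ \text{ in model (1)},\qquad N(u)=\|u\|+\big\||\nabla u|\big\|_{\psi_2}\ \text{ in model (8)}.$$
The gradient is taken with respect to $W$, and $\|\zeta\|_{\psi_2}=\inf\{t>0:\mathrm Ee^{\zeta^2/t^2}\le2\}$. Let $\gamma^*$ consist of $\mu^0$, $\beta^0$, the spline interpolants $g_j^*$ of the $g_j^0$, and $g_k^*=0$ for $k\notin S$. Section S.2 verifies that, for $\gamma\in\Gamma$ and every feature vector $F$ the procedure can produce,
$$\dim F,\ N(X_k),\ N(f_0),\ N(f_\gamma)\lesssim1,\qquad N([g]_k)\lesssim\|g\|_*,\qquad N(c^TF)\lesssim|c|, \tag{13}$$
$$\gamma^*\in\Gamma,\qquad\sum_{j\in S}\|[g_j^*-g_j^0]_j\|\lesssim r_m. \tag{14}$$
The constants in (13) and (14) do not depend on $c_0$.

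Let $D$ and $J$ be the versions of $D_m$ and $J_m$ with $\|\cdot\|$ in place of $\|\cdot\|_m$. The three propositions below describe one round, conditionally on the blocks used before.

**Proposition 1** *For fixed $F$, Step 1 gives $\mathrm E\|f_{\widehat\gamma}-f_0\|^2\lesssim r_m^2+J(\gamma^*)$.*

**Proposition 2** *Fix $\widehat\gamma\in\Gamma$, put $\eta=\|f_{\widehat\gamma}-f_0\|+\lambda_m$, and suppose $\lambda_m\le1/M$. With probability at least $1-C/p_n$,*
$$\max_{k,l}|\mathrm P_m(X_kX_l)-\Sigma_{kl}|\lesssim\lambda_m,\qquad w_j\lesssim\eta\ \ (j\in S),\qquad\kappa_k-w_k\lesssim\eta\ \ (1\le k\le p).$$

**Proposition 3** *Consider model (1), or model (8) with Gaussian $X$. On the event in Proposition 2, the anchors and the new features have the following properties.*

*(a) For every $v\in H_S$ there is $c$ with $|c|\lesssim\|v\|$ and $\|v-c^TX_K\|\lesssim\eta\|v\|$.*

*(b) For every $j\in S$ there is $c$ with $|c|\lesssim1$ and $\|[g_j^0]_j-c^TF\|\lesssim\eta$.*

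**Proof of Theorem 1)** Let $\widehat f_i$ be the fit in round $i$ and $d_i^2=\mathrm E\|\widehat f_i-f_0\|^2$. By (13), $d_i\lesssim1$. Taking $c=0$ in the definition of $D$ shows that $J(\gamma^*)\lesssim r_m$ for any features. Since $m_R\ge n/8$, Proposition 1 gives $d_R^2\lesssim r_n$. This settles the second case of (12).

For the first case, let $i\ge2$ and write $r=r_{m_i}$ and $\lambda=\lambda_{m_i}$. We claim that
$$d_i^2\lesssim r^2+\Delta\lambda+r\,d_{i-1}. \tag{15}$$
As $\lambda_{m_{i-1}}\le2\lambda$, this is trivial if $\lambda_{m_{i-1}}>1/M$. Otherwise apply Propositions 2 and 3 to round $i-1$, where $\eta\le\|\widehat f_{i-1}-f_0\|+2\lambda$. On their event, part (b) and (14) give $D([g_j^*]_j;r)\lesssim\eta+r$. Part (a), applied to the projection of $X_k$ on $H_S$, gives $D(X_k;\lambda)\lesssim\kappa_k+\eta+\lambda$. Hence
$$J(\gamma^*)\lesssim r(\eta+r)+\Delta\lambda .$$
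The complementary event has probability at most $C/p_n\le Cr$, and there $J(\gamma^*)\lesssim r$. Proposition 1 now yields (15).

Put $x_i=1\vee(d_i/\delta_n)$. Because $m_i\ge2^{i-R-3}n$, (15) implies $x_i^2\le M^C2^{R-i}x_{i-1}$. Also $x_1\lesssim n^{2/5}$ and $2^{R-1}\ge\log n$. Therefore
$$\log x_R\le\sum_{l\ge0}2^{-l-1}(C\log M+l\log2)+2^{1-R}\log x_1\le C_1\log M,$$
which is the assertion. ∎

**Proof of Theorem 2)** Since $t\le1$, the bound is trivial if $\lambda_{m_R}>1/M$. Otherwise apply Proposition 2 to the last round. If its event occurs and $M^C\eta<t$, then $w_j<t$ for $j\in S$ and $w_k>\kappa-t\ge t$ for $k\notin S$. Theorem 1 gives $\mathrm E\eta^2\lesssim\delta_n^2$. The result follows from Markov's inequality and $1/p_n\le\delta_n^2$. ∎

**Proof of Theorem 3)** In this proof constants depend only on $\tau$. Let $\epsilon$ be independent of the covariates and normal, with variance one and $\tau$-th quantile zero. For a common design, the Kullback–Leibler divergence between the samples generated by $f$ and $f'$ is $n\|f-f'\|^2/2$. By Fano's inequality, if there are $Q\ge16$ hypotheses with pairwise divergences at most $(\log Q)/4$, every rule errs with probability at least $1/2$ under one of them.

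In model (1), take $Z$ and the $W_k$ as in Section 4, and put $g^\circ(z)=z-1/2$. In model (8), take independent standard normal $W_k$ and $g^\circ=\sin$. We use three families, each of which satisfies the assumptions when $M_0$ is large.

First, let $\varrho=c_1\lambda_n$ with $c_1$ small. Put $X_k=(W_0+\varrho W_k)/2$ in model (1) and $X_k=(1-\varrho^2)^{1/2}W_0+\varrho W_k$ in model (8). The $k$-th of $p$ hypotheses is $f_0=[g^\circ]_k$. Then $\Delta=0$ and $\kappa$ is of order $\varrho$. The squared distances between hypotheses are $\varrho^2/24$ and $2e^{-1}\{\sinh1-\sinh(1-\varrho^2)\}$ respectively, and both are of order $\varrho^2$. Fano's inequality gives (b) and a risk of at least $c\lambda_n^2$.

Second, suppose $\Delta_0\ge\lambda_n$, since otherwise $\Delta_0\lambda_n\le\lambda_n^2$. Take $X_k=W_k$, $S=\emptyset$ and $\ell=\lfloor\Delta_0/\lambda_n\rfloor\le n^{1/2}$. Let $\beta^0$ have $\ell$ entries equal to $c_1\lambda_n$ and the others zero. By Lemma 4.10 of [23], there are at least $\exp(c\ell\log p)$ supports with pairwise Hamming distances at least $\ell/2$. The divergences are at most $c_1^2\ell\log p$, and the squared distances are at least $c_1^2\ell\lambda_n^2/2$. This gives a risk of at least $c\Delta_0\lambda_n$.

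Third, take $X_k=W_k$, $S=\{1\}$ and $\beta^0=0$. Add to $g^\circ$ any subset of a family of disjoint smooth bumps filling $(0,1)$, each with integral zero, width of order $n^{-1/5}$ and height $c_1n^{-2/5}$. The standard argument in Section 2.6 of [26] gives a risk of at least $cn^{-4/5}$. The largest of the three bounds proves (a). ∎

**Proof of Corollary 1)** Put $g_j^0=G_j\circ\Phi-G_j(1/2)$ and absorb the constants in the intercept. Then (8) holds with $\beta^0=0$, and A3 holds with $3M$ in place of $M$.

To check A2, suppose $\|g_j^0(X_j)-a-bX_j\|<1/(2M)$. Then $|b|\ge1/(2M)$. For $x\ge x_0=\{2\log(4M^2)\}^{1/2}$ we have $|(g_j^0)'(x)|\le1/(4M)$. So on $[x_0,x_0+1]$ the derivative of $g_j^0(x)-a-bx$ has constant sign and modulus at least $1/(4M)$. The square of this function therefore has integral at least $1/(192M^2)$ over that interval. Since $\Phi'(x_0+1)\ge M^{-C}$, A2 holds with $M^{C_1}$ in place of $M$. Theorems 1 and 2 now apply with $\Delta=0$.

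On $\{\widehat S_t=S\}$, the second run coincides with the run on the fixed set $S$, to which Theorem 1 also applies. For Gaussian $X_S$ and square integrable $h_j$, it is shown in [11] that
$$\mathrm{Var}\Big\{\sum_{j\in S}h_j(X_j)\Big\}\ge\lambda_{\min}(\Sigma_{SS})\sum_{j\in S}\mathrm{Var}\{h_j(X_j)\}.$$
By Markov's inequality, all centered fitted components are thus at distance less than $t$ from the corresponding $G_j$, except with probability at most $M^Cr_n^2/t^2$. The classification is then correct. ∎

## References

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems 24*, 2011.

[2] D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

[3] A. Belloni and V. Chernozhukov. $\ell_1$-penalized quantile regression in high-dimensional sparse models. *Ann. Statist.*, 39:82–130, 2011.

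[4] P. J. Bickel, Y. Ritov, and A. B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.*, 37:1705–1732, 2009.

[5] R.-D. Buhai, J. Ding, and S. Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. *Conference on Learning Theory*, 2024.

[6] L. H. Y. Chen, L. Goldstein, and Q.-M. Shao. *Normal Approximation by Stein's Method.* Springer, 2011.

[7] A. S. Dalalyan, M. Hebiri, and J. Lederer. On the prediction performance of the Lasso. *Bernoulli*, 23:552–581, 2017.

[8] M. E. Davies and Y. C. Eldar. Rank awareness in joint sparse recovery. *IEEE Trans. Inform. Theory*, 58:1135–1146, 2012.

[9] P. Feng and Y. Bresler. Spectrum-blind minimum-rate sampling and reconstruction of multiband signals. *Proc. IEEE ICASSP*, 1996.

[10] B. Ferrere, F. Gamboa, and J.-M. Loubes. Minimax additive regression under unknown dependent designs. *arXiv:2609.39212*, 2026.

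[11] Z. Guo and C.-H. Zhang. Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. *Stochastic Process. Appl.*, 150:1037–1058, 2022.

[12] A. Haris, N. Simon, and A. Shojaie. Generalized sparse additive models. *J. Mach. Learn. Res.*, 23, 2022.

[13] T. Honda, C.-K. Ing, and W.-Y. Wu. Adaptively weighted group Lasso for semiparametric quantile regression models. *Discussion Paper 2017-04, Graduate School of Economics, Hitotsubashi University*, 2017.

[14] M. Hristache, A. Juditsky, J. Polzehl, and V. Spokoiny. Structure adaptive approach for dimension reduction. *Ann. Statist.*, 29:1537–1566, 2001.

[15] K. Kato. Group Lasso for high dimensional sparse quantile regression models. *arXiv:1103.1458*, 2011.

[16] J. A. Kelner, F. Koehler, R. Meka, and D. Rohatgi. Feature adaptation for sparse linear regression. *arXiv:2305.16892*, 2023.

[17] O. Klopp and M. Pensky. Sparse high-dimensional varying coefficient model: nonasymptotic minimax study. *Ann. Statist.*, 43:1273–1299, 2015.

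[18] M. Ledoux and M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

[19] H. Lian. Semiparametric estimation of additive quantile regression models by two-fold penalty. *J. Bus. Econom. Statist.*, 30:337–350, 2012.

[20] H. Lian, H. Liang, and D. Ruppert. Separation of covariates into nonparametric and parametric parts in high-dimensional partially linear additive models. *Statist. Sinica*, 25:591–607, 2015.

[21] C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 2169. Springer, 2017.

[22] S. Lv, H. Lin, H. Lian, and J. Huang. Oracle inequalities for sparse additive quantile regression in reproducing kernel Hilbert space. *Ann. Statist.*, 46:781–813, 2018.

[23] P. Massart. *Concentration Inequalities and Model Selection.* Springer, 2007.

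[24] G. Raskutti, M. J. Wainwright, and B. Yu. Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *J. Mach. Learn. Res.*, 13:389–427, 2012.

[25] Z. Tan and C.-H. Zhang. Doubly penalized estimation in additive regression with high-dimensional data. *Ann. Statist.*, 47:2567–2600, 2019.

[26] A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

[27] H. H. Zhang, G. Cheng, and Y. Liu. Linear or nonlinear? Automatic structure discovery for partially linear models. *J. Amer. Statist. Assoc.*, 106:1099–1112, 2011.

[28] Y. Zhang, M. J. Wainwright, and M. I. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *Conference on Learning Theory*, 2014.

# Supplement

## S.1 Technical results for Theorems 1 and 2

We prove three lemmas and then the three propositions. Write $\lambda=\lambda_m$, $r=r_m$ and $q=\log p_n$, and let $\xi_1,\dots,\xi_m$ be independent random signs. We use symmetrization and the contraction principle (Theorem 4.12 of [18]) in the following form. If $\psi$ is 2-Lipschitz, vanishes at zero and may depend on the observation, then for any class $\mathcal U$,
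$$\Big\|\sup_{u\in\mathcal U}|(\mathrm P_m-\mathrm E)\psi(u)|\Big\|_{L_q}\le8\Big\|\sup_{u\in\mathcal U}|\mathrm P_m(\xi u)|\Big\|_{L_q}. \tag{S.1}$$
A random variable exceeds $e^3$ times its $L_q$ norm with probability at most $p_n^{-3}$.

In model (8), integration by parts gives, for Lipschitz functions $\varphi,h$ of $W$ and any vector $y$,
$$\mathrm E(\varphi\,\partial_yh)=\mathrm E\{h(\varphi\,\partial_yV-\partial_y\varphi)\},\qquad\mathrm E(\varphi\,\partial_yV-\partial_y\varphi)^2=\mathrm E\{\varphi^2y^T\nabla^2Vy+(\partial_y\varphi)^2\}. \tag{S.2}$$
There are no boundary terms, because $\nabla V$ grows at most linearly and $W$ has all moments.

**Lemma 1** *There is $B\lesssim1$ such that $\mathrm E|u|^k\le k!\{BN(u)\}^{k-2}\|u\|^2$ for all integers $k\ge2$. If $N(u)\lesssim1$, then $\|u\|^2\lesssim\mathrm E(u^2\wedge1)$.*

**Proof of Lemma 1)** The first claim is clear in model (1). In model (8), normalize $N(u)=1$. For $t\ge2$ put $\alpha_t=\mathrm P(|u|>t)\le\|u\|^2/4\le1/4$ and $v=(|u|-t)_+$. If $\alpha_t>0$, Jensen's inequality, applied conditionally on $\{|u|>t\}$, gives
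$$\mathrm{Ent}(v^2)\ge\log(1/\alpha_t)\,\mathrm Ev^2,\qquad\mathrm E|\nabla v|^2\le\alpha_t\log(2/\alpha_t).$$
The logarithmic Sobolev inequality then yields $\mathrm Ev^2\le3M\alpha_t$. With $b=3M^{1/2}$, Markov's inequality gives $\alpha_{t+b}\le\alpha_t/3$. Hence $\alpha_t\le\|u\|^2e^{-(t-2)/b}$ for $t\ge2$. The first claim follows from
$$\mathrm E|u|^k\le2^{k-2}\|u\|^2+\int_2^\infty kt^{k-1}\alpha_t\,dt .$$
For the second claim take $t=1\vee12BN(u)$. Then $\mathrm E(u^2I\{|u|>t\})\le\mathrm E|u|^3/t\le\|u\|^2/2$, so $\|u\|^2\le2t^2\mathrm E(u^2\wedge1)$. ∎

**Lemma 2** *Let $\mathcal V_a$ be at most $2p$ linear spaces on which $N$ is finite. Let $\nu_a\ge\lambda$ satisfy $\dim\mathcal V_a\lesssim m\nu_a^2$. Then*
$$\Xi=\max_a\sup_{0\ne u\in\mathcal V_a}\frac{|\mathrm P_m(\xi u)|}{\nu_a\|u\|+\nu_a^2N(u)}$$
*satisfies $\|\Xi\|_{L_q}\lesssim1$. Moreover, with probability at least $1-C/p_n$,*
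$$|(\mathrm P_m-\mathrm E)(u^2\wedge1)|\lesssim\nu_a(\|u\|+\nu_a)\quad\text{for all }a\text{ and all }u\in\mathcal V_a\text{ with }N(u)\le1. \tag{S.3}$$

**Proof of Lemma 2)** Fix $a$, and write $\nu=\nu_a$ and $d=\dim\mathcal V_a$. The unit ball of the norm $\|u\|+\nu N(u)$ has a $1/2$-net with at most $5^d$ points. The supremum of $|\mathrm P_m(\xi u)|$ over the ball is at most twice its maximum over the net. At each net point, Lemma 1 and Bernstein's inequality give
$$\mathrm P\big\{|\mathrm P_m(\xi u)|>2(x/m)^{1/2}+Bx/(m\nu)\big\}\le2e^{-x}.$$
So the $L_q$ norm of the supremum is $\lesssim\{(d+q)/m\}^{1/2}+(d+q)/(m\nu)\lesssim\nu$. Taking the maximum over $a$ costs a factor $(2p)^{1/q}\le C$, which proves the first claim.

For $t\ge\nu$, (S.1) now shows that the supremum of the left side of (S.3) over $\{N(u)\le1,\ \|u\|\le t\}$ has $L_q$ norm $\lesssim\nu t$. Since $\|u\|\le N(u)$, only $O(\log n)$ values $t=2^i\nu$ are needed. A union bound over these values and over $a$ gives (S.3). ∎

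**Lemma 3** *In model (8), the covariance matrix of $\{(g_j^0)'(X_j)\}_{j\in S}$ is at least $M^{-C}I$.*

**Proof of Lemma 3)** We drop the superscript $0$. Let $c\in R^S$ be a unit vector, and let $h(W)$ be $\sum_lc_lg_l'(X_l)$ minus its mean. Choose $j$ with $|c_j|\ge M^{-1/2}$. Put $t=M^{-4}$ and $u(x)=\{g_j(x+t)-g_j(x)\}/t$. Then $\|u-g_j'\|_\infty\le Mt/2$ and $|u'|\le M$.

By A2 and the Poincaré inequality, $\mathrm{Var}\{g_j'(X_j)\}\ge M^{-3}$. Hence $\mathrm{Var}\{u(X_j)\}\ge M^{-3}/4$. The Poincaré inequality applied once more gives $\mathrm Eu'(X_j)^2\ge M^{-4}/4$, and so $\mathrm E|u'(X_j)|\ge M^{-5}/4$.

By A1 there is $y$ with $|y|^2\le Mt^2$, $a_j^Ty=t$, and $a_l^Ty=0$ for the other $l\in S$. Then
$$h(W+y)-h(W)=c_jt\,u'(X_j).$$
The density of $W+y$ relative to $W$ is $Q_y(w)=e^{V(w)-V(w-y)}$. Since $V(w)-2V(w-y)+V(w-2y)\le M|y|^2$, we have $Q_y^2\le e^{M|y|^2}Q_{2y}$. Thus $\mathrm EQ_y^2\le4$ and $\mathrm E|h(W+y)|\le2\|h\|$. It follows that $3\|h\|\ge|c_j|tM^{-5}/4$. ∎

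**Proof of Proposition 1)** We may assume $r\le1/M$, since $\|f_{\widehat\gamma}-f_0\|\lesssim1$. Index the $2p$ groups by $a$. Let $\mathcal V_a$ be spanned by the functions of group $a$ and the entries of $F$. Put $\nu_a=\lambda$ for a linear group and $\nu_a=r$ for a spline group. By (13), Lemma 2 applies.

We first compare the two penalties. On the event (S.3), Lemma 1 gives $\|u\|^2\lesssim\|u\|_m^2+\nu_a(\|u\|+\nu_a)$ when $N(u)\le1$. Hence $\|u\|\lesssim\|u\|_m+\nu_aN(u)$ on $\mathcal V_a$. Let $f_a$ be the part of $f_\gamma$ in group $a$, and apply this to $u=f_a-c^TF$, with $c$ the minimizer in (3). We get $D(f_a;\nu_a)\lesssim D_m(f_a;\nu_a)+\nu_aN(f_a)$. Multiplying by $\nu_a$ and summing,
$$J(\gamma)\lesssim J_m(\gamma)+r^2\qquad\text{for all }\gamma\in\Gamma. \tag{S.4}$$

Next we bound the empirical process. For $\gamma\in\Gamma$ put $h=f_\gamma-f_{\gamma^*}$ and
$$\Omega(\gamma)=r\|h\|+J(\gamma-\gamma^*)+r^2 .$$
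Let $h_a$ be the part of $h$ in group $a$, let $c_a$ attain $D(h_a;\nu_a)$, and put $u_a=h_a-c_a^TF$. By (13),
$$\sum_a\{\nu_a\|u_a\|+\nu_a^2N(u_a)\}\lesssim J(\gamma-\gamma^*)+r^2 .$$
The remainder $u_0=h-\sum_au_a$ lies in the span of $F$, and hence in the space $\mathcal V_a$ of any linear group. Since $\lambda\le\nu_a$, the triangle inequality gives $\lambda\|u_0\|+\lambda^2N(u_0)\lesssim\Omega(\gamma)$. Thus $|\mathrm P_m(\xi h)|\lesssim\Xi\,\Omega(\gamma)$.

Put $\ell_\gamma=\rho_\tau(Y-f_\gamma)-\rho_\tau(\epsilon)$. It is integrable without any moment condition on $\epsilon$. Apply (S.1) to the sets $\{\gamma\in\Gamma:\Omega(\gamma)\le2^ir^2\}$, of which $O(\log n)$ are needed. With probability at least $1-C/p_n$,
$$|(\mathrm P_m-\mathrm E)(\ell_\gamma-\ell_{\gamma^*})|\lesssim\Omega(\gamma)\qquad\text{for all }\gamma\in\Gamma. \tag{S.5}$$

Finally, $\ell_\gamma=\int_0^{u}(I\{\epsilon\le t\}-\tau)dt$ with $u=f_\gamma-f_0$. By A5,
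$$(2M^3)^{-1}\mathrm E(u^2\wedge1)\le\mathrm E\ell_\gamma\le M\|u\|^2/2 .$$
Lemma 1 and (14) give $\|f_\gamma-f_0\|^2\lesssim\mathrm E\ell_\gamma$ and $\mathrm E\ell_{\gamma^*}\lesssim r^2$. As $J$ is a seminorm, the minimizing property of $\widehat\gamma$ together with (S.4) and (S.5) yields
$$M^{-C_1}\|f_{\widehat\gamma}-f_0\|^2+\Lambda J_m(\widehat\gamma)\le\Lambda J_m(\gamma^*)+M^{C_2}\big\{r\|f_{\widehat\gamma}-f_0\|+J_m(\widehat\gamma)+J(\gamma^*)+r^2\big\}.$$
Here $C_2$ does not depend on $c_0$. For $c_0\ge C_2$ we obtain $\|f_{\widehat\gamma}-f_0\|^2\lesssim r^2+J(\gamma^*)+J_m(\gamma^*)$. Jensen's inequality gives $\mathrm EJ_m(\gamma^*)\le J(\gamma^*)$, and the exceptional event contributes $\lesssim1/p_n\le r^2$ to the risk. ∎

**Proof of Proposition 2)** *Model (1).* The first assertion is Hoeffding's inequality. Let $\theta^0(\varphi)$ have entries $\int\varphi g_j^0$ for $j\in S$ and zero otherwise, so that $|\theta^0(\varphi)|_1\lesssim1$ on $\Psi$. With $G$ the matrix in A2, the function $\varphi^{(j)}=\sum_l(G^{-1})_{jl}g_l^0$ belongs to $\Psi$, and $X^T\theta^0(\varphi^{(j)})=X_j$.

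Write $f_{\widehat\gamma}-f_0=X^Td(Z)$, where $d$ is the vector of differences between the fitted and true slopes. Put $A(x)=\int_0^1\{x^Td(z)\}^2dz$. Since $\int\varphi=0$, we have $\widehat\theta(\varphi)-\theta^0(\varphi)=\int\varphi d$. The Cauchy–Schwarz inequality gives
$$\sup_{\varphi\in\Psi}\|X^T\{\widehat\theta(\varphi)-\theta^0(\varphi)\}\|_m^2\le\Lambda^2\,\mathrm P_mA(X).$$
Here $0\le A(X)\le4M^2$, and $\mathrm EA(X)\le M\eta^2$ by A4. By Bernstein's inequality the right side is $\lesssim\eta^2$ with probability at least $1-1/p_n$. Taking $\varphi=\varphi^{(j)}$ gives $w_j\lesssim\eta$.

Now apply (S.3) with $\nu_a=\lambda$ to the $p$ spaces spanned by $X_S$ and one $X_k$. In this model $u^2\wedge1=u^2$ when $N(u)\le1$, so $\|u\|-\|u\|_m\lesssim\lambda N(u)$ on these spaces. Hence $\|X_k-X^T\theta^0(\varphi)\|_m\ge\kappa_k-M^C\lambda$ for all $k$ and $\varphi\in\Psi$. With the last display this gives $\kappa_k-w_k\lesssim\eta$.

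*Model (8).* We use the matrix deviation inequality of [21]. For an isotropic $W$ with sub-Gaussian norm $\sigma$ and a symmetric subset $\mathcal T$ of the unit ball with Gaussian width $\omega$, it states that
$$\sup_{y\in\mathcal T}\big|\|y^TW\|_m-|y|\big|\le C\sigma^2(\omega+x^{1/2})m^{-1/2}$$
with probability at least $1-2e^{-x}$. The convex hull of the $\pm a_k$ has width at most $(2\log2p)^{1/2}$. So with probability at least $1-2/p_n$,
$$\big|\|X^Tv\|_m-\|X^Tv\|\big|\lesssim\lambda|v|_1\qquad\text{for all }v\in R^p. \tag{S.6}$$
The first assertion follows by polarization.

Let $\theta(\varphi)$ have entries $\mathrm{Cov}\{\varphi,s_k(X_k)\}$. We claim that, with probability at least $1-C/p_n$,
$$\sup_{\varphi\in\Psi}|\widehat\theta(\varphi)-\theta(\varphi)|_1\lesssim\lambda. \tag{S.7}$$
Fix $l$ and a function $s$ of $X$ with $|s|\le1$. Put $I_t(x)=I\{0<t<x\}-I\{x<t<0\}$. Every 1-Lipschitz $\varphi_l$ with $\varphi_l(0)=0$ equals $\int\varphi_l'(t)I_t\,dt$, and so
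$$|(\mathrm P_m-\mathrm E)\{\varphi_l(X_l)s\}|\le\int|(\mathrm P_m-\mathrm E)\{I_t(X_l)s\}|\,dt .$$
The right side has mean at most $m^{-1/2}\int\mathrm P(|X_l|>|t|)^{1/2}dt\lesssim m^{-1/2}$. It is the norm of an average of independent centered $L_1(R)$-valued variables with norms at most $|X_{il}|+1$.

By Theorem 6.21 of [18], the norm of a sum of independent centered variables in a Banach space has $\psi_2$ norm at most $C$ times its mean plus $C$ times the root sum of squares of the individual $\psi_2$ norms. The right side above therefore has $\psi_2$ norm $\lesssim m^{-1/2}$. Take $s=1$ and $s=s_k(X_k)/\|s_k\|_\infty$ for the nonzero slopes, use Hoeffding's inequality for $\mathrm P_ms$, and apply a union bound over $k$ and $l$. Since $\sum_k\|s_k\|_\infty\le M$, (S.7) follows.

Let $\theta^0(\varphi)$ have entries $\mathrm{Cov}\{\varphi,(g_j^0)'(X_j)\}$ for $j\in S$ and zero otherwise. Both $\theta(\varphi)$ and $\theta^0(\varphi)$ have $\ell_1$ norm $\lesssim1$. Constant slopes have zero covariance with $\varphi$. Therefore, by isotropy and (S.2),
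$$\|X^T\{\theta(\varphi)-\theta^0(\varphi)\}\|=\big|\mathrm E\{(\varphi-\mathrm E\varphi)\nabla(f_{\widehat\gamma}-f_0)\}\big|\le\Lambda(M+1)^{1/2}\|f_{\widehat\gamma}-f_0\| .$$
Together with (S.6) and (S.7), this gives, uniformly in $k$ and $\varphi\in\Psi$,
$$\big|\|X_k-X^T\widehat\theta(\varphi)\|_m-\|X_k-X^T\theta^0(\varphi)\|\big|\lesssim\eta .$$
The second norm is always at least $\kappa_k$, so $\kappa_k-w_k\lesssim\eta$.

For $j\in S$ take $\varphi=\sum_l(G^{-1})_{jl}(g_l^0)'(X_l)$, where $G$ is now the matrix in Lemma 3. By that lemma and A3, $\varphi\in\Psi$ if $c_0$ is large enough. The second norm then vanishes for $k=j$, and so $w_j\lesssim\eta$. ∎

**Proof of Proposition 3)** We may assume that $S\ne\emptyset$. We may also assume $\eta\le M^{-C_1}$ for a large $C_1$, since otherwise $c=0$ proves both parts.

*(a)* Let $K^*$ be the set of anchors with score at most $\max_{j\in S}w_j$. Proposition 2 gives $\kappa_l\lesssim\eta$ for $l\in K^*$. Thus $\Sigma_{K^*K^*}$ is the sum of a matrix of rank at most $M$ and a semidefinite matrix with trace $\lesssim\eta^2$. The empirical Gram matrix $\widehat G$ of $X_{K^*}$ differs from it by $\lesssim\eta$ in operator norm. For large $C_1$, all but $M$ eigenvalues of $64M^2\widehat G$ are therefore at most $1/(20M^2)$, and all are at most $2560M^4$.

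By the Schur complement formula, adding an anchor multiplies $\det(I+64M^2\widehat G)$ by one plus the minimum in (6). Hence
$$2^{|K^*|}\le\det(I+64M^2\widehat G)\le e(1+2560M^4)^M<2^{20M^2}.$$
So the scan did not stop before it had examined every element of $S$.

Each $j\in S$ was either added to $K$ or failed (6). In both cases there is $c\in R^{K^*}$ with $|c|\le1$ and $\|X_j-c^TX_{K^*}\|_m\le1/(8M)$. By the first assertion of Proposition 2, the population norm of this difference is at most $1/(4M)$.

For any $v\in H_S$ with $\|v\|=1$, A1 gives some $j\in S$ with $|\langle v,X_j\rangle|\ge1/M$. It follows that
$$\Big(\sum_{l\in K^*}\langle v,X_l\rangle^2\Big)^{1/2}\ge\frac3{4M}.$$
Let $\Pi$ be the projection on $H_S$. The last display bounds the adjoint of the map $c\mapsto\Pi(c^TX_{K^*})$ from below. So this map is onto $H_S$ and has a right inverse of norm at most $2M$. Moreover,
$$\|(I-\Pi)c^TX_{K^*}\|\le|c|_1\max_{l\in K^*}\kappa_l\lesssim|c|\eta,$$
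which proves (a).

*(b)* Let $v$ and $b$ be linear forms in $X$. Let $f$ be $f_0$, $f_{\widehat\gamma}$ or their difference, and form its slopes $s_k$ and its solutions $u_k$ of (9) from its components. In models (1) and (8) respectively, define
$$T_{v,b}f=v\sum_k\langle b,X_k\rangle s_k(Z),\qquad T_{v,b}f=\sum_k\langle b,X_k\rangle\{v\,u_k(X_k)-\langle v,X_k\rangle u_k'(X_k)\}.$$
These expressions are linear in each of $v$, $b$ and $f$. The key inequality is
$$\|T_{v,b}f\|\le M\|v\|\,\|b\|\,\|f\|. \tag{S.8}$$

In model (1), the sum in the definition equals $\langle b,X^Ts(z)\rangle$ at $Z=z$. Using A4 twice,
$$\|T_{v,b}f\|^2\le M\|v\|^2\|b\|^2\int_0^1s(z)^T\Sigma s(z)dz\le M^2\|v\|^2\|b\|^2\|f\|^2 .$$

In model (8), write $v=y^TW$ and $b=z^TW$. Let $\chi(W)=\sum_k\chi_k(X_k)$, where $\chi_k'=u_k$. By (9), $W^T\nabla\chi-\mathrm{tr}\,\nabla^2\chi=f-\mathrm Ef$. The operator on the left multiplies the Hermite component of degree $d$ by $d$. The squared norms of the gradient and of the Hessian weight that component by $d$ and $d(d-1)$. Hence, with $|\cdot|_F$ the Frobenius norm,
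$$\mathrm{Var}(f)=\mathrm E|\nabla\chi|^2+\mathrm E|\nabla^2\chi|_F^2 .$$
Also $T_{v,b}f=(y^TW)\partial_z\chi-\partial_y\partial_z\chi$. The second identity in (S.2), with $\nabla^2V=I$, gives
$$\|T_{v,b}f\|^2=|y|^2\mathrm E(\partial_z\chi)^2+\mathrm E(\partial_y\partial_z\chi)^2\le|y|^2|z|^2\mathrm{Var}(f).$$
This proves (S.8).

Fix $j\in S$. Let $b_j\in H_S$ satisfy $\langle b_j,X_l\rangle=I\{l=j\}$ for $l\in S$, so that $\|b_j\|^2\le M$ by A1. The definition of $T$ and (9) give
$$T_{X_j,b_j}f_0=[g_j^0]_j+\langle b_j,X^T\beta^0\rangle X_j-\mu_j, \tag{S.9}$$
where $\mu_j=0$ in model (1) and $\mu_j=\mathrm Eg_j^0(X_j)$ in model (8).

By (a) there are $\alpha,\alpha'\in R^K$ of norm $\lesssim1$ such that $v=\alpha^TX_K$ and $b=\alpha'^TX_K$ are within distance $\lesssim\eta$ of $X_j$ and $b_j$. Changing one argument at a time and using (S.8), we get
$$\|T_{v,b}f_{\widehat\gamma}-T_{X_j,b_j}f_0\|\lesssim\eta .$$
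The feature $F_{ll'}$ is $T_{X_l,X_{l'}}f_{\widehat\gamma}$ with $\widehat\Sigma$ in place of $\Sigma$. Since $\sum_k\|s_k\|_\infty\le M$, Proposition 2 and (S.10) below show that the two differ by $\lesssim\lambda$ in $L_2(\mathrm P)$. Hence $\sum_{l,l'}\alpha_l\alpha'_{l'}F_{ll'}$ is within distance $\lesssim\eta$ of the right side of (S.9).

It remains to remove the last two terms in (S.9). Their coefficients are $\lesssim1$, the constant is a feature, and $X_j$ is approximated by $\alpha^TX_K$. This proves (b). ∎

## S.2 Properties of the spline spaces and features

We first verify (13). The feature vector has at most $1+20M^2+400M^4$ entries. In model (1) all the bounds follow from $|X_k|\le1$ and $|F_{ll'}|\le M$.

In model (8), $|g(X_k)|\le\|g\|_*|X_k|$, and the gradient of $g(X_k)$ has norm at most $\|g\|_*$. This gives every bound except the one for the features. By Lemma 2.4 of [6], the solution of (9) satisfies
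$$\|u_k\|_\infty\vee\|u_k'\|_\infty\vee\|u_k''\|_\infty\le2\|h_k'\|_\infty . \tag{S.10}$$
Hence $|F_{ll'}|\le2M(1+|X_l|)$ and $|\nabla F_{ll'}|\le2M(2+|X_l|)$. As $X_l$ is sub-Gaussian, $N(F_{ll'})\lesssim1$, whether or not $X$ is Gaussian.

For (14), linear interpolation does not increase $\|\cdot\|_*$, and it preserves the value at the knot $0$. So $\gamma^*\in\Gamma$. In model (1) the interpolation error of $g$ is at most $\|g''\|_\infty/(8L^2)$.

In model (8), the knot interval containing $x$ has length at most $2(1+|x|)^2/L$, and $1+|x|\ge L$ beyond the extreme knots. The interpolation error at any $x$ is therefore at most
$$(\|g'\|_\infty+\|g''\|_\infty)(1+|x|)^4L^{-2}.$$
Since $\mathrm E(1+|X_j|)^8\lesssim1$ and $L^{-2}\le r_m$, (14) follows.
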